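\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.6cm]{geometry}
\allowdisplaybreaks
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}
\numberwithin{table}{section}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\re}{\mathrm{Re}\,}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\A}{\mathcal{A}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bb}{\mathbf{b}}
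\newcommand{\be}{\mathbf{e}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\fim}{\hfill$\blacksquare$}

\title{\bf Innovations, Finite Prediction and a Fisher--Hartwig Formula for Long-Range Dependent Multivariate Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study stationary vector processes with possibly different memory parameters $d_1,\dots,d_q\in(-1/2,1/2)$ and arbitrary phases at the zero frequency. The spectral density is assumed to be positive definite and of class $C^3$ away from the origin, with a nonsingular long-run matrix and power bounds on its derivatives near the origin. We show that the Wold coefficients follow a power law multiplied by a rotation in the logarithm of the lag. For real processes, the rotation is absent exactly when the phases are those of a VARFIMA model. We then find the asymptotic behavior of the partial autocorrelation matrices and of the finite prediction error, and prove Baxter's inequality when all $d_k>0$. The covariance matrix $T_n$ of $n$ observations satisfies $\log\det T_n=n\log\det v+\kappa\log n+C_f+o(1)$, where $v$ is the innovation covariance. The exponent $\kappa$ is explicit and exceeds $\sum_kd_k^2$ whenever two components with different memory are coherent at the origin. The constant $C_f$ is not evaluated. The expansion extends to finitely many singular frequencies of the same type. This gives a Fisher--Hartwig formula for positive definite block Toeplitz matrices with noncommuting power and jump singularities.
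\end{abstract}

\section{Introduction}

Semiparametric inference for multivariate long-range dependence is built on the local model $f(\la)\sim\la^{-D}G\la^{-D}$, as $\la\to0^+$, where $D=\diag\{d_1,\dots,d_q\}$. Lobato (1999) extended the Gaussian semiparametric estimator studied by Robinson (1995) to this model, with $G$ real. Shimotsu (2007) gave the entries of $G$ the phases $\pi(d_k-d_l)/2$, which occur in VARFIMA processes. Robinson (2008) left the phase free in dimension two. Our starting point is the work of Pumi and Lopes (2013), where the first two specifications meet: the objective function is Lobato's, while the asymptotic theory uses Shimotsu's phases. That theory involves two time domain objects about which little is known when the $d_k$ differ.

The first is the one-sided moving average representation. Pumi and Lopes require its transfer function to obey a derivative bound and, after normalization, to have a limit at the origin (their Assumptions A3 and B5). It is natural to ask which spectral densities permit this. Robinson (2008) observed that one-sided power law coefficients produce Shimotsu's phases, and that he knew of no one-sided coefficients producing Lobato's. Kechagias and Pipiras (2015) obtained general phases from coefficients such as $j^{-b}\cos(2\pi j^a)$. However, a one-sided representation need not be the Wold representation, which is the one that governs prediction.

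The second is the exact Gaussian likelihood, which the Whittle-type objective functions approximate. It is determined by the finite predictors and their errors. In one dimension these are well understood. The partial autocorrelation of a FARIMA process behaves as $d/n$ (Hosking, 1981; Inoue, 2002, 2008; see Chigansky and Kleptsyna, 2025, for fractional Gaussian noise). The inequality of Baxter (1962) holds under long memory (Inoue and Kasahara, 2006). The log-determinant of the covariance matrix contains the term $d^2\log n$, an instance of the formula conjectured by Fisher and Hartwig (1968); see Widom (1973), Basor (1978) and Deift, Its and Krasovsky (2011).

For vector processes, the closest result is that of Inoue, Kasahara and Pourahmadi (2018). They treat FARIMA processes whose components share \emph{one} memory parameter $d$. They prove Baxter's inequality and show that the partial autocorrelation is asymptotically $d/n$ times a unitary matrix. For block Toeplitz determinants, Widom (1974) treats smooth symbols, and Basor, Ehrhardt and Virtanen (2025) treat symbols with jumps. We know of no corresponding result when $D$ and $G$ do not commute. This leaves out even the bivariate VARFIMA$(0,d,0)$ processes with correlated innovations that Pumi and Lopes simulate.

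We solve these problems for all $d_k\in(-1/2,1/2)$ and all Hermitian positive definite $G$, under the smoothness conditions of Section 3. The answers involve two skew-Hermitian matrices $R$ and $\tilde R$, one for each direction of time, whose eigenvalues are explicit functions of $(D,G)$. First, the Wold coefficients behave as $j^{D-I}M_1j^{-R}$ for a constant matrix $M_1$. For real processes, $R=0$ exactly under Shimotsu's phases. Second, the partial autocorrelation satisfies
\[
\alpha_n=\frac1n\,n^{R}\A\, n^{-\tilde R}+o\Big(\frac1n\Big),\qquad\text{where}\quad
\begin{pmatrix}R&\A\\ \A^*&\tilde R\end{pmatrix}\ \text{ has eigenvalues }\pm d_1,\dots,\pm d_q.
\]
This is the multivariate form of the law $\alpha_n\sim d/n$. Third, the coefficient of $\log n$ in the log-determinant is
\[
\kappa=\tr D^2+\tfrac12\tr(RR^*)+\tfrac12\tr(\tilde R\tilde R^*).
\]
When there are several singular frequencies, their exponents add. Even for VARFIMA processes, $\tilde R$ is in general nonzero, and then $n\alpha_n$ has no limit.

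Two of our tools are borrowed. The removal of a jump by a factor $(1-z)^R$ is classical in Wiener--Hopf factorization (see Clancey and Gohberg, 1981). The description of finite prediction through the Fourier coefficients of a phase function is taken from Inoue and Kasahara (2006), Bingham, Inoue and Kasahara (2012) and Inoue, Kasahara and Pourahmadi (2016, 2018). With a common memory parameter, the resulting series reduce asymptotically to scalar ones and can be summed. Here their terms do not commute. We instead evaluate the prediction filters at the zero frequency, and show that the Levinson recursion forces a linear relation between $\A$ and $D$.

Section 2 fixes the notation. Section 3 treats the Wold representation, and Section 4 treats finite prediction and the determinant. Section 5 allows several singular frequencies and cointegration. Section 6 works out the bivariate case, and Section 7 concludes. All proofs are in Appendix A.

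\section{Preliminaries}

Let $\{X_t\}_{t\in\mathbb Z}$ be a centered, weakly stationary $q$-dimensional process with spectral density $f$, that is,
\[
\E(X_tX_{t+h}^*)=\int_0^{2\pi}\e^{\im h\la}f(\la)\,d\la ,
\]
where $^*$ is the conjugate transpose. Complex values are allowed. For a real process, $f(-\la)=\overline{f(\la)}$. Only second moments enter our theorems. We put
\[
z=\e^{\im\la},\qquad s=s(\la)=|1-\e^{\im\la}|,\qquad\text{so that}\quad 1-z=s\,\e^{\im(\la-\pi)/2}\quad(0<\la<2\pi).
\]
Matrix powers are defined by $w^B=\exp(B\log w)$, with the principal logarithm. If $B$ is skew-Hermitian and $w>0$, then $w^B$ is unitary.

All processes below have $\log\det f$ integrable. They therefore have a Wold representation
\[
X_t=\sum_{j\ge0}\Psi_j\eps_{t-j},\qquad \Psi(z):=\sum_{j\ge0}\Psi_jz^j,\qquad \Psi(z)^{-1}=:\sum_{j\ge0}\Pi_jz^j ,
\]
with orthonormal innovations $\eps_t$. We normalize it by $\Psi_0=v^{1/2}$, where $v$ is the error covariance of one-step prediction from the infinite past. Then (see Rozanov, 1967)
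\[
2\pi f=\Psi\Psi^*,\qquad \log\det v=\frac1{2\pi}\int_0^{2\pi}\log\det\big(2\pi f(\la)\big)d\la .
\]
A tilde marks the corresponding object for the reversed process $\{X_{-t}\}$. Thus $X_t=\sum_{j\geq0}\tilde\Psi_j\tilde\eps_{t+j}$ and $2\pi f(\la)=\tilde\Psi(\bar z)\tilde\Psi(\bar z)^*$.

Let $P_{[a,b]}$ be the projection onto the span of the coordinates of $X_a,\dots,X_b$. For $n\ge1$, define the forward and backward residuals
\[
F_n:=X_n-P_{[1,n-1]}X_n,\qquad \tilde F_n:=X_0-P_{[1,n-1]}X_0 .
\]
Their covariance matrices are $v_{n-1}$ and $\tilde v_{n-1}$. The \emph{partial autocorrelation} at lag $n$ is
\[
\alpha_n:=v_{n-1}^{-1/2}\Delta_n\tilde v_{n-1}^{-1/2},\qquad \Delta_n:=\E(F_n\tilde F_n^*).
\]
The finite and infinite predictor coefficients are given by $P_{[1,n]}X_{n+1}=\sum_{j=1}^n\Phi_{n,j}X_{n+1-j}$ and $\Phi_j:=-v^{1/2}\Pi_j$. Finally, $T_n$ is the $nq\times nq$ covariance matrix of $(X_1,\dots,X_n)$. It satisfies
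\begin{equation}\label{prod}
\det T_n=\prod_{k=0}^{n-1}\det v_k=\prod_{k=0}^{n-1}\det\tilde v_k .
\end{equation}

\section{Asymptotic Theory: The Wold Representation}

We work under the following conditions.

\begin{itemize}
\item Assumption \textbf{S1}. There is $D=\diag\{d_1,\dots,d_q\}$, with all $d_k\in(-1/2,1/2)$, such that
\[
2\pi f(\la)=s^{-D}G(\la)s^{-D},\qquad 0<\la<2\pi,
\]
where $G$ is continuous and Hermitian positive definite on $[0,2\pi]$. The values $G_+:=G(0)$ and $G_-:=G(2\pi)$ may differ.
\item Assumption \textbf{S2}. The function $G$ is of class $C^3$ on $(0,2\pi)$. For some $\eta\in(0,1)$, its derivatives satisfy $G^{(j)}=O(s^{\eta-j})$, $j=1,2,3$.
\end{itemize}

\begin{rmk}
For a real process, $G_-=\overline{G_+}$, and $G_+$ can be any Hermitian positive definite matrix. Lobato's specification says that $G_+$ is real. Shimotsu's says that $\e^{-\im\pi D/2}G_+\e^{\im\pi D/2}$ is real. Let $\mathcal B$ be the backward shift. If $(1-\mathcal B)^DX_t$ is a real VARMA process with positive definite spectral density, then \textbf{S1}--\textbf{S2} hold for every $\eta<1$, with Shimotsu's phases. We call such a process VARFIMA. The assumptions are global, unlike those used in semiparametric estimation. Section 5 shows that some global condition is needed for the results on prediction.
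\end{rmk}

Define real numbers $r_k$ and $\tilde r_k$ by
\begin{equation}\label{rk}
\begin{aligned}
\e^{2\pi r_1},\dots,\e^{2\pi r_q}&\quad\text{are the eigenvalues of}\quad G_+\,\e^{\im\pi D}G_-^{-1}\e^{-\im\pi D},\\
\e^{2\pi\tilde r_1},\dots,\e^{2\pi\tilde r_q}&\quad\text{are the eigenvalues of}\quad G_-\,\e^{\im\pi D}G_+^{-1}\e^{-\im\pi D}.
\end{aligned}
\end{equation}
Each matrix is a product of two positive definite matrices, so its eigenvalues are positive. Below, $\Gamma(\cdot)^{-1}$ is the entire function $1/\Gamma$, applied to the diagonal entries.

\begin{theorem}\label{wold}
Suppose that \textbf{S1}--\textbf{S2} hold. There are an invertible matrix $M$ and a skew-Hermitian matrix $R$, with eigenvalues $\im r_1,\dots,\im r_q$, such that
\begin{equation}\label{fact}
\Psi(z)=(1-z)^{-D}M(1-z)^{R}c(z).
\end{equation}
Here $c(1)=I$, and the Taylor coefficients of $c$ and $c^{-1}$ are $O(j^{-1-\eta})$. If $R=\sum_r\im rE_r$ is the spectral decomposition of $R$, then
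\begin{align}
\Psi_j&=j^{D-I}\Big[\sum_r j^{-\im r}\,\Gamma(D-\im rI)^{-1}ME_r+O(j^{-\eta})\Big],\label{ma}\\
\Pi_j&=\Big[\sum_r j^{\im r}E_rM^{-1}\Gamma(\im rI-D)^{-1}+O(j^{-\eta})\Big]j^{-D-I}.\label{ar}
\end{align}
If the process is real, then so are $M$ and $R$.
\end{theorem}

Reversing time exchanges $G_+$ and $G_-$. The theorem then provides $\tilde M$, $\tilde R$ and $\tilde c$, and the eigenvalues of $\tilde R$ are $\im\tilde r_1,\dots,\im\tilde r_q$.

\begin{cor}\label{assump}
Let $\{X_t\}$ be real and satisfy \textbf{S1}--\textbf{S2}.
\begin{itemize}
\item[\rm(a)] Each row $\Psi_{k\cdot}$ of $\Psi$ satisfies $\frac{d}{d\la}\Psi_{k\cdot}(\e^{\im\la})=O\big(\la^{-1}\|\Psi_{k\cdot}(\e^{\im\la})\|\big)$, as $\la\to0^+$.
\item[\rm(b)] The following are equivalent: {\rm(i)} $G_+$ has Shimotsu's phases; {\rm(ii)} $R=0$; {\rm(iii)} $(1-\e^{\im\la})^D\Psi(\e^{\im\la})$ converges as $\la\to0^+$; {\rm(iv)} $j^{I-D}\Psi_j$ converges as $j\to\infty$. In that case the limit in {\rm(iii)} is real.
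\end{itemize}
\end{cor}

\begin{rmk}
Part (a) is the derivative condition of Lobato (1999) and Shimotsu (2007), which Pumi and Lopes adopt as Assumption A3. Under \textbf{S1}--\textbf{S2}, the Wold representation satisfies it for every phase. By part (b), it satisfies their Assumption B5 exactly under Shimotsu's phases. For real $G_+$, formula \eqref{ma} describes the Wold coefficients in the zero phase case raised by Robinson (2008).
\end{rmk}

\section{Asymptotic Theory: Finite Prediction and the Determinant}

Fix $\delta\in(0,\eta)$ and put
\begin{equation}\label{kappa}
\kappa=\kappa(D,G_+,G_-):=\sum_{k=1}^qd_k^2+\frac12\sum_{k=1}^q\big(r_k^2+\tilde r_k^2\big).
\end{equation}
The link between the infinite past and a finite sample is the covariance of the forward and backward innovations.

\begin{lemma}\label{phase}
Suppose that \textbf{S1}--\textbf{S2} hold, and let $U_k:=\E(\eps_k\tilde\eps_0^{\,*})$.
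\begin{itemize}
\item[\rm(a)] There is a matrix $B$ such that $U_k=k^{-1}k^RBk^{-\tilde R}+O(k^{-1-\delta})$, as $k\to+\infty$.
\item[\rm(b)] The block Hankel matrix $(U_{1+i+j})_{i,j\ge0}$ has norm strictly less than one on $\ell^2$.
\end{itemize}
\end{lemma}

Our main result is the following.

\begin{theorem}\label{pacf}
Suppose that \textbf{S1}--\textbf{S2} hold. There is a $q\times q$ matrix $\A$ such that
\begin{align}
\alpha_n&=\frac1n\,n^R\A\,n^{-\tilde R}+O(n^{-1-\delta}),\label{al}\\
v^{-1/2}v_nv^{-1/2}&=I+\frac1n\,n^RVn^{-R}+O(n^{-1-\delta}),\qquad V:=\int_1^\infty x^R\A\A^*x^{-R}\frac{dx}{x^2}.\label{vn}
\end{align}
The matrix
\[
\mathcal L:=\begin{pmatrix}R&\A\\ \A^*&\tilde R\end{pmatrix}
\]
has characteristic polynomial $\prod_{k=1}^q(x^2-d_k^2)$, and $\tr(\A\A^*)=\tr V=\kappa$. Moreover, there are a unitary matrix $Q$ and a matrix $\mathcal D$ similar to $D$ such that
\begin{equation}\label{struct}
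\A=(\mathcal D-R)Q^*,\qquad \mathcal D-\mathcal D^*=R+Q^*\tilde RQ .
\end{equation}
\end{theorem}

If $D=dI$ and $G_+=G_-$, then $R=\tilde R=0$, $\A=dQ^*$ and $V=d^2I$. These are the leading terms found for FARIMA processes by Inoue, Kasahara and Pourahmadi (2018), whose remainders are sharper in that case.

\begin{theorem}\label{det}
Suppose that \textbf{S1}--\textbf{S2} hold. There is a finite real constant $C_f$ such that
\[
\log\det T_n=n\log\det v+\kappa\log n+C_f+O(n^{-\delta}).
\]
\end{theorem}

Whittle's approximation to the log-determinant keeps only the first term. Theorem \ref{det} identifies its error, which depends on the phases. For a real Gaussian process, the theorem also shows that the mutual information between two adjacent blocks of length $n$ is $\frac\kappa2\log n+O(1)$.

The next corollary says when the formulas suggested by the univariate theory are correct.

\begin{cor}\label{comm}
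Suppose that \textbf{S1}--\textbf{S2} hold.
\begin{itemize}
\item[\rm(a)] We have $\kappa\ge\sum_kd_k^2$. Equality holds if and only if $G_+=G_-$ and $G_+D=DG_+$.
\item[\rm(b)] If $R=0$, as for every VARFIMA process, then $n\alpha_n$ converges if and only if $G_+D=DG_+$.
\end{itemize}
\end{cor}

Baxter's inequality holds for each column of the predictor separately, at the rate set by the memory of the corresponding component.

\begin{theorem}\label{baxter}
Suppose that \textbf{S1}--\textbf{S2} hold and that $d_k>0$ for some $k$. Then, for a constant $C$ and all $n\geq1$,
\[
\sum_{j=1}^n\big\|(\Phi_{n,j}-\Phi_j)_{\cdot k}\big\|\le C\sum_{j>n}\big\|(\Phi_j)_{\cdot k}\big\|\asymp n^{-d_k},
\]
where $(\cdot)_{\cdot k}$ is the $k$-th column. In particular, if all the $d_k$ are positive, then $\sum_{j\le n}\|\Phi_{n,j}-\Phi_j\|\le C\sum_{j>n}\|\Phi_j\|$.
\end{theorem}

\section{Several Singular Frequencies and Cointegration}

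We now allow finitely many singularities, each in its own system of coordinates.

\begin{itemize}
\item Assumption \textbf{S3}. The density $f$ is of class $C^3$ and positive definite on the circle, except at distinct frequencies $\omega_1,\dots,\omega_p$. For each $l$ and small $x\ne0$,
\[
2\pi f(\omega_l+x)=P_l|x|^{-D_l}G_l(x)|x|^{-D_l}P_l^* .
\]
Here $P_l$ is invertible and $D_l$ is diagonal with entries in $(-1/2,1/2)$. For some $\eta>0$, we have $G_l^{(j)}(x)=O(|x|^{\eta-j})$, $j=1,2,3$. The limits $G_l(0^+)$ and $G_l(0^-)$ are positive definite.
\end{itemize}

Nonzero $\omega_l$ describe seasonal or cyclical long memory, and nondiagonal $P_l$ allow fractional cointegration. Let $f_l$ be the density in \textbf{S1} with $D=D_l$ and with $G$ the affine function from $G_l(0^+)$ to $G_l(0^-)$. Let $R_l$, $\tilde R_l$, $\A_l$ and $\kappa_l$ be the objects attached to $f_l$ in Sections 3 and 4.

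\begin{theorem}\label{several}
Suppose that \textbf{S3} holds. There are $\delta>0$, a finite real constant $C_f$ and unitary matrices $\Omega_l,\tilde\Omega_l$ such that
\begin{align*}
\alpha_n&=\frac1n\sum_{l=1}^p\e^{-\im n\omega_l}\,\Omega_l^*\,n^{R_l}\A_l\,n^{-\tilde R_l}\,\tilde\Omega_l+O(n^{-1-\delta}),\\
\log\det T_n&=n\log\det v+(\kappa_1+\dots+\kappa_p)\log n+C_f+O(n^{-\delta}).
\end{align*}
\end{theorem}

\begin{rmk}
For $q=1$, we have $\tilde r=-r$, and each singularity contributes $d^2+r^2$. This is the Fisher--Hartwig exponent $\alpha^2-\beta^2$, with $\alpha=-d$ and $\beta=\pm\im r$. If all $D_l=0$, each singularity contributes $\sum_kr_k^2$. This agrees with Basor, Ehrhardt and Virtanen (2025), whose theorem also covers non-Hermitian symbols with jumps. In general, \eqref{kappa} is not the sum of a power term and a jump term, because $D$ enters \eqref{rk}.
\end{rmk}

\section{Application to Bivariate Processes}

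Let $q=2$, and let the process be real and satisfy \textbf{S1}--\textbf{S2}. Rescale the components so that $G_+$ has unit diagonal. Write its $(1,2)$ entry as $\rho\,\e^{\im\phi}$, with $0\le\rho<1$, and put $\phi_0:=\pi(d_1-d_2)/2$. Both matrices in \eqref{rk} have determinant one, so their exponents are $\pm r$ and $\pm\tilde r$, with $r,\tilde r\ge0$. Computing their traces gives
\begin{equation}\label{biv}
\sinh\pi r=\frac{\rho\,|\sin(\phi-\phi_0)|}{\sqrt{1-\rho^2}},\qquad
\sinh\pi\tilde r=\frac{\rho\,|\sin(\phi+\phi_0)|}{\sqrt{1-\rho^2}},\qquad
\kappa=d_1^2+d_2^2+r^2+\tilde r^2 .
\end{equation}
Under Lobato's specification, $r=\tilde r$. The Wold coefficient at lag $j$ is then rotated by the angle $r\log j$.

For a VARFIMA$(0,d,0)$ process with innovation correlation $\rho$, we have $\phi=\phi_0$. Hence $r=0$ and
\[
\kappa=d_1^2+d_2^2+\frac1{\pi^2}\operatorname{arsinh}^2\bigg(\frac{\rho\sin\big(\pi(d_1-d_2)\big)}{\sqrt{1-\rho^2}}\bigg).
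\]
If $d_1\ne d_2$, this tends to infinity as $\rho\to1$, whereas $d_1^2+d_2^2<1/2$. Table \ref{tab} evaluates it for the designs of Pumi and Lopes (2013).

\begin{table}[ht]
\centering
\caption{The exponent $\kappa$ for bivariate VARFIMA$(0,d,0)$ processes, computed from \eqref{biv}.}\label{tab}
\medskip
\begin{tabular}{|c|cccc|}
\hline
$(d_1,d_2)$&$\rho=0$&$\rho=0.3$&$\rho=0.6$&$\rho=0.8$\\
\hline
$(0.2,0.3)$&0.130&0.131&0.135&0.146\\
$(0.3,0.4)$&0.250&0.251&0.255&0.266\\
$(0.1,0.3)$&0.100&0.103&0.119&0.153\\
$(0.1,0.4)$&0.170&0.176&0.203&0.259\\
\hline
\end{tabular}
\end{table}

Since $R=0$, \eqref{struct} gives $|\det\A|=|d_1d_2|$. Together with $\tr(\A\A^*)=\kappa$, this shows that the singular values of $n\alpha_n$ converge to
\[
\frac12\Big|\sqrt{(d_1+d_2)^2+\tilde r^2}\pm\sqrt{(d_1-d_2)^2+\tilde r^2}\Big| .
\]
For $(d_1,d_2)=(0.1,0.4)$ and $\rho=0.8$, the limits are $0.502$ and $0.080$. Thus the memory parameters cannot be read from the partial canonical correlations as they are in one dimension.

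\section{Conclusions}

We have described the Wold coefficients, the partial autocorrelations, the finite prediction errors and the covariance determinants of vector processes with different memory parameters and arbitrary phases. Each direction of time carries a rotation on the logarithmic time scale. Shimotsu's phases remove the forward rotation. The backward one disappears as well only when components with different memory are incoherent at the origin. The squared angular speeds of both rotations enter the Fisher--Hartwig exponent.

The results require $|d_k|<1/2$, nonsingular limits $G_\pm$, and smoothness away from the singularities. We have not evaluated $C_f$. The matrix $\A$ is determined by the integral equation \eqref{limeq} below and satisfies \eqref{struct}, but we do not have a closed form for its entries.

\section*{Appendix A: Proofs}
\renewcommand{\thesection}{A}
\setcounter{equation}{0}
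\setcounter{lemma}{0}

We write $W=2\pi f$, and $u_k=\frac1{2\pi}\int_0^{2\pi}u\,\e^{-\im k\la}d\la$ for the Fourier coefficients of a function $u$ on the circle. We use three classical facts.

\begin{itemize}
\item[(F1)] If $K$ is positive definite on the circle and has absolutely summable Fourier coefficients, then $K=cc^*$, where $c$ and $c^{-1}$ are power series with absolutely summable coefficients (Gohberg and Krein, 1958).
\item[(F2)] If $W=\Psi\Psi^*$, and $\Psi$ and $\Psi^{-1}$ have entries in the Hardy space $H^2$, then $\Psi$ is outer. It is therefore the Wold transfer function, up to a constant unitary factor on the right (see Rozanov, 1967).
\item[(F3)] For $|d|<1/2$, the projection onto the negative frequencies is bounded on $L^2(s^{2d}d\la)$ (a special case of Helson and Szeg\H{o}, 1960).
\end{itemize}

Call $u$ \emph{regular} if it is continuous on the circle, of class $C^3$ off $z=1$, and $u^{(j)}=O(s^{\eta-j})$ for $j=1,2,3$.

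\begin{lemma}\label{four}
{\rm(a)} If $u$ is regular, then
\begin{equation}\label{dec}
u_k=O(|k|^{-1-\eta}),\qquad u_k-u_{k-1}=O(|k|^{-2-\eta}).
\end{equation}
{\rm(b)} If a power series $u$ satisfies \eqref{dec} and $\re w<1$, then
\[
\big((1-z)^wu\big)_k=\frac{k^{-1-w}}{\Gamma(-w)}\,u(1)+O(k^{-1-\re w-\eta}).
\]
{\rm(c)} Let $a_k=O(1/|k|)$, and let $a_k=b(k)+O(k^{-1-\delta})$ as $k\to+\infty$, where $b'(x)=O(x^{-2})$. If $u_k=O(|k|^{-1-\eta})$, then $au$ and $ua$ have the same two properties, with $b\,u(1)$ and $u(1)b$, respectively, in place of $b$.
\end{lemma}

\noindent\emph{Proof.} (a) We may assume $u(1)=0$. The functions $u$ and $(1-z)u$ have $j$-th derivatives of order $O(s^{\mu-j})$, $0\le j\le3$, with $\mu=\eta$ and $\mu=1+\eta$, respectively. Split each function by a smooth cutoff at $s\asymp1/|k|$. The inner part contributes $O(|k|^{-1-\mu})$. After three integrations by parts, the outer part contributes $O\big(|k|^{-3}\int_{1/|k|}^\infty x^{\mu-3}dx\big)$. This has the same order, because $\mu<2$.

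(b) Put $\mu=\re w$. The coefficients of $(1-z)^w$ are $a_j=j^{-1-w}/\Gamma(-w)+O(j^{-2-\mu})$. The same formula with $w\pm1$ shows that their differences are $O(j^{-2-\mu})$ and their partial sums are $O(j^{-\mu})$. Hence
\begin{align*}
\sum_{0\le j\le k/2}a_{k-j}u_j&=a_k\big(u(1)+O(k^{-\eta})\big)+O\Big(k^{-2-\mu}\sum_{j\le k}j\|u_j\|\Big),\\
\sum_{0\le j<k/2}a_ju_{k-j}&=O(k^{-\mu})\,u_k+O\Big(k^{-2-\eta}\sum_{j\le k}j|a_j|\Big).
\end{align*}
These two sums add up to the required coefficient. Apart from $a_ku(1)$, every term is $O(k^{-1-\mu-\eta})$.

(c) In $\sum_ja_{k-j}u_j$, the terms with $|j|>|k|/2$ add up to $O(|k|^{-1-\eta}\log|k|)$. The others add up to $O(1/|k|)$. For $k>0$ and $|j|\le k/2$, we have $a_{k-j}=b(k)+O(|j|k^{-2}+k^{-1-\delta})$. Summing over these $j$ proves the claim for $au$. The proof for $ua$ is the same.\fim

\subsubsection*{Proof of Theorem \ref{wold}}

Put
\[
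H(\la):=(1-z)^DW\big((1-z)^D\big)^*=\e^{\im(\la-\pi)D/2}G(\la)\e^{-\im(\la-\pi)D/2},
\]
and let $H_+=H(0)$ and $H_-=H(2\pi)$. These two positive definite matrices can be diagonalized by a common congruence. After a diagonal rescaling, the two diagonal forms are inverse to each other. Thus
\begin{equation}\label{MR}
H_\pm=M\e^{\mp\im\pi R}M^*,
\end{equation}
with $M$ invertible and $R$ skew-Hermitian. The matrix $H_+H_-^{-1}=M\e^{-2\pi\im R}M^{-1}$ is similar to the first matrix in \eqref{rk}. So the eigenvalues of $R$ are $\im r_1,\dots,\im r_q$.

Let $\psi(z):=(1-z)^{-D}M(1-z)^R$ and $K:=\psi^{-1}W(\psi^{-1})^*$. Then $K=s^{-R}K^\circ s^R$, where
\[
K^\circ(\la)=\e^{-\im(\la-\pi)R/2}M^{-1}H(\la)(M^{-1})^*\e^{-\im(\la-\pi)R/2}.
\]
By \eqref{MR}, $K^\circ(0)=K^\circ(2\pi)=I$. By \textbf{S2}, the $j$-th derivative of $K^\circ-I$ is $O(s^{\eta-j})$ for $0\le j\le3$. The $j$-th derivative of $s^{\pm R}$ is $O(s^{-j})$. Hence $K$ is regular and positive definite, with value $I$ at $z=1$. The same holds for $K^{-1}$.

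By Lemma \ref{four}(a) and (F1), $K=cc^*$. Since $c(1)$ is unitary, we may take $c(1)=I$. The identities $c=K(c^{-1})^*$ and $c^{-1}=c^*K^{-1}$ give
\begin{equation}\label{boot}
c_k=\sum_{j\ge0}K_{k+j}\big((c^{-1})_j\big)^*,\qquad (c^{-1})_k=\sum_{j\ge0}c_j^*(K^{-1})_{k+j}.
\end{equation}
So $c$ and $c^{-1}$ satisfy \eqref{dec}. The functions $(1-z)^{\pm R}$ are bounded in the disc, and $|d_k|<1/2$. Therefore $(\psi c)^{\pm1}\in H^2$, and (F2) gives $\Psi=\psi c\,\Omega$ with $\Omega$ unitary. Replace $(M,R,c)$ by $(M\Omega,\Omega^*R\Omega,\Omega^*c\,\Omega)$. This preserves \eqref{MR} and yields \eqref{fact}.

Now write $(1-z)^{\pm R}=\sum_r(1-z)^{\pm\im r}E_r$. Lemma \ref{four}(b), applied to the rows of $\Psi$ and the columns of $\Psi^{-1}$, gives \eqref{ma} and \eqref{ar}. Applied to $(1-z)^{-1}\Psi^{-1}$, it gives a matrix $N$ such that
\begin{equation}\label{S}
S_j:=\Pi_0+\dots+\Pi_j=j^R\big(N+O(j^{-\eta})\big)j^{-D}.
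\end{equation}

Finally, let the process be real. Then $(1-x)^D\Psi(x)=M(1-x)^R+o(1)$ is real as $x\uparrow1$. So the imaginary part of $M\e^{-tR}$ tends to zero as $t\to\infty$. A finite sum $\sum_\tau C_\tau\e^{\im\tau t}$, with real $\tau$, can converge only if it is constant. Hence $M\e^{-tR}$ is real for every $t$, and so are $M$ and $R$.\fim

\subsubsection*{Proof of Corollary \ref{assump}}

(a) By \eqref{dec}, $(1-z)c$ is of class $C^1$ on the circle, so $dc/d\la=O(1/s)$. By \eqref{fact}, $\|\Psi_{k\cdot}\|\asymp s^{-d_k}$, and the derivative of this row is $O(s^{-d_k-1})$.

(b) Here $H_-=\overline{H_+}$, and (i) says that $H_+$ is real. By \eqref{MR}, this is equivalent to (ii). Next,
\[
(1-z)^D\Psi=M\e^{-\im\pi R/2}s^R+o(1),\qquad \la\to0^+ .
\]
This converges exactly when $R=0$, and the limit is then $M$. Finally, in \eqref{ma} the coefficient of $j^{-\im r}$ is nonzero for every nonzero eigenvalue $\im r$ of $R$. Since $\log(j+1)-\log j\to0$, the sum there converges exactly when $R=0$.\fim

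\subsubsection*{Proof of Lemma \ref{phase}}

Identify the Hilbert space of the process with the space of row functions having inner product $\langle a,b\rangle=\frac1{2\pi}\int aWb^*d\la$. We use the same bracket for matrices of inner products. Then
\[
X_t=z^{-t}I,\qquad \eps_t=z^{-t}\Psi(z)^{-1},\qquad \tilde\eps_t=z^{-t}\tilde\Psi(\bar z)^{-1}.
\]
Thus $\langle\eps_t,\tilde\eps_u\rangle=U_{t-u}$, and the $U_k$ are the Fourier coefficients of $U:=\Psi(z)^{-1}\tilde\Psi(\bar z)$.

(a) By \eqref{fact}, $U=c(z)^{-1}U^\circ\tilde c(\bar z)$, where
\begin{equation}\label{U0}
U^\circ=(1-z)^{-R}M^{-1}\e^{\im(\la-\pi)D}\tilde M(1-\bar z)^{\tilde R}.
\end{equation}
Use eigenbases of $R$ and $\tilde R$. The $(i,j)$ entry of $U^\circ$ is $s^{\im\tau}h(\la)$, where $\tau=\tilde r_j-r_i$ and $h$ is smooth on $[0,2\pi]$. Subtract from it the $2\pi$-periodization of
\[
|x|^{\im\tau}\e^{-|x|}\big(h(0)1_{\{x>0\}}+h(2\pi)1_{\{x<0\}}\big).
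\]
The difference is regular. The periodization has Fourier coefficients
\[
\frac{\Gamma(1+\im\tau)}{2\pi}\Big[h(0)(1+\im k)^{-1-\im\tau}+h(2\pi)(1-\im k)^{-1-\im\tau}\Big].
\]
These are $O(1/|k|)$. As $k\to+\infty$, they equal a constant times $k^{-1-\im\tau}$, up to $O(k^{-2})$. Hence $U^\circ$ satisfies the hypotheses of Lemma \ref{four}(c) with $b(x)=x^{-1}x^RBx^{-\tilde R}$, for some $B$. Two applications of that lemma prove (a).

(b) Take unit vectors $a=\sum_{t\ge1}x_t\eps_t$ and $\tilde a=\sum_{t\le0}y_t\tilde\eps_t$. The function $aW=(\sum x_tz^{-t})\Psi^*$ has only negative frequencies, while $\tilde aW$ has only nonnegative ones. Moreover, $\|a\|^2=\frac1{2\pi}\int(aW)W^{-1}(aW)^*d\la$, and $W^{-1}$ lies between two positive multiples of the diagonal matrix $s^{2D}$. Applying (F3) to each coordinate of $(a-\tilde a)W$ gives $1=\|a\|\le C\|a-\tilde a\|$, with $C$ independent of $a$ and $\tilde a$. Hence $\re\langle a,\tilde a\rangle\le1-1/(2C^2)$. The supremum of the left side is the norm of the Hankel matrix.\fim

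\subsubsection*{Proof of Theorem \ref{pacf}}

\emph{Step 1. The residuals in terms of innovations.} Fix $n\ge1$ and put
\[
\be_i:=\begin{pmatrix}\eps_{n+i}\\ \tilde\eps_{-i}\end{pmatrix}\ (i\ge0),\qquad
\bF:=\begin{pmatrix}v^{-1/2}F_n\\ \tilde v^{-1/2}\tilde F_n\end{pmatrix},\qquad
\bU_k:=\begin{pmatrix}0&U_k\\ U_k^*&0\end{pmatrix}.
\]
We claim that the closed span of the coordinates of the $\be_i$ is the orthogonal complement of $X_1,\dots,X_{n-1}$. They clearly lie in that complement. Conversely, let $a$ be orthogonal to all of them. Then $a\Psi\in L^2$ has no frequencies $\le-n$. Since $\Psi^{-1}\in H^2$, the same is true of $a\in L^1$. In the same way, $a\tilde\Psi(\bar z)$ has no frequencies $\ge0$, and so neither has $a$. Thus $a$ is in the span of $X_1,\dots,X_{n-1}$, which proves the claim.

The Gram matrix of the $\be_i$ is $I+\bH$, where $\bH:=(\bU_{n+i+j})_{i,j\ge0}$. By Lemma \ref{phase}(b), $\|\bH\|\le\theta$ for some $\theta<1$ independent of $n$. So the $\be_i$ form a Riesz basis of the complement, and we can write
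\begin{equation}\label{Fexp}
\bF=\be_0-\sum_{i\ge0}\bg_i\be_i ,
\end{equation}
with square summable $2q\times2q$ matrices $\bg_i$, which depend on $n$. The two Wold representations give $\langle\bF,\be_0\rangle=I$ and $\langle\bF,\be_j\rangle=0$ for $j\ge1$. Therefore
\begin{gather}
\bg_j+\sum_{i\ge0}\bg_i\bU_{n+i+j}=\bU_{n+j},\qquad j\ge0,\label{geq}\\
I-\bg_0=\langle\bF,\bF\rangle=\begin{pmatrix}v^{-1/2}v_{n-1}v^{-1/2}&v^{-1/2}\Delta_n\tilde v^{-1/2}\\ \tilde v^{-1/2}\Delta_n^*v^{-1/2}&\tilde v^{-1/2}\tilde v_{n-1}\tilde v^{-1/2}\end{pmatrix}.\label{gram}
\end{gather}
This step used only $\Psi^{\pm1},\tilde\Psi^{\pm1}\in H^2$ and $\|\bH\|<1$.

\medskip
\noindent\emph{Step 2. The scaling limit.} Let $\bR:=\diag\{R,\tilde R\}$. By Lemma \ref{phase}(a),
\begin{equation}\label{Ub}
\bU_k=\bb(k)+O(k^{-1-\delta}),\qquad \bb(x):=\frac1x\,x^{\bR}\begin{pmatrix}0&B\\B^*&0\end{pmatrix}x^{-\bR}.
\end{equation}
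For $x,y\ge0$, define
\[
\gamma_n(x):=n\cdot n^{-\bR}\bg_{\lfloor nx\rfloor}n^{\bR},\qquad
k_n(x,y):=n\cdot n^{-\bR}\bU_{n+\lfloor nx\rfloor+\lfloor ny\rfloor}n^{\bR}.
\]
Equation \eqref{geq} becomes $\gamma_n(y)+\int_0^\infty\gamma_n(x)k_n(x,y)dx=k_n(0,y)$. Since $n^{\bR}$ is unitary, the operator with kernel $k_n$ has norm $\|\bH\|\le\theta$ on $L^2(0,\infty)$. From \eqref{Ub} and $\bb'(x)=O(x^{-2})$,
\begin{equation}\label{ker}
\|k_n(x,y)-\bb(1+x+y)\|\le Cn^{-\delta}(1+x+y)^{-1-\delta}.
\end{equation}
The right side is square integrable in $(x,y)$. So these operators converge in norm, at rate $n^{-\delta}$, to the operator with kernel $\bb(1+x+y)$. Its norm is therefore at most $\theta$. Let $\gamma\in L^2(0,\infty)$ be the unique solution of
\begin{equation}\label{limeq}
\gamma(y)+\int_0^\infty\gamma(x)\,\bb(1+x+y)\,dx=\bb(1+y).
\end{equation}
The equation defines $\gamma(y)$ for every $y\ge0$ and shows that $\gamma$ is bounded. Comparing the two equations gives $\|\gamma_n-\gamma\|_{L^2}=O(n^{-\delta})$. Inserting this bound back into them, with \eqref{ker} and the Cauchy--Schwarz inequality, gives $\sup_y\|\gamma_n(y)-\gamma(y)\|=O(n^{-\delta})$. In particular,
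\begin{equation}\label{gb}
\sum_i\|\bg_i\|^2=O\Big(\frac1n\Big),\qquad \sup_i\|\bg_i\|=O\Big(\frac1n\Big),\qquad
\bg_0=\frac1n\,n^{\bR}\gamma(0)n^{-\bR}+O(n^{-1-\delta}).
\end{equation}
We note for later use that, because the limit operator has norm less than one, \eqref{gb} also holds for large $n$ when $\bU_k$ is replaced by $\bb(k)$ in \eqref{geq}.

Let $\A$ be the upper right block of $-\gamma(0)$. By \eqref{gram} and \eqref{gb}, we have $v_{n-1}=v+O(1/n)$ and $\tilde v_{n-1}=\tilde v+O(1/n)$, and \eqref{al} follows.

The recursion of Levinson and Whittle (Whittle, 1963) expresses the effect of adding one regressor:
\begin{equation}\label{lev}
X_n-P_{[0,n-1]}X_n=F_n-\Delta_n\tilde v_{n-1}^{-1}\tilde F_n,\qquad
\tilde F_{n+1}=\tilde F_n-\Delta_n^*v_{n-1}^{-1}F_n .
\end{equation}
It gives $v_{k-1}-v_k=v_{k-1}^{1/2}\alpha_k\alpha_k^*v_{k-1}^{1/2}$. Summing over $k>n$ and using \eqref{al} proves \eqref{vn}. Clearly $\tr V=\tr(\A\A^*)$.

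\medskip
\noindent\emph{Step 3. The prediction filters at the zero frequency.} The residuals $F_n$ and $\tilde F_n$ are linear combinations of $X_0,\dots,X_n$. Let $a_n$ and $\tilde a_n$ be the sums of their matrix coefficients, and put
\[
\by_n:=\begin{pmatrix}v^{-1/2}a_n\\ \tilde v^{-1/2}\tilde a_n\end{pmatrix},\qquad \bZ_n:=n^{-\bR}\by_nn^{D}.
\]
We show that the $2q\times q$ matrices $\bZ_n$ converge. Since $W^{-1}$ is integrable, the rows of $\xi_t:=z^{-t}W^{-1}$ belong to the Hilbert space. They satisfy
\begin{equation}\label{dual}
\langle X_u,\xi_t\rangle=1_{\{u=t\}}I,\qquad \langle\eps_u,\xi_t\rangle=\Pi_{u-t},\qquad \langle\tilde\eps_u,\xi_t\rangle=\tilde\Pi_{t-u}.
\end{equation}
Let $\bS_j$ be $S_j$ stacked above $\tilde S_j$, with $\bS_{-1}=0$. Let $\mathbf N$ be $N$ stacked above $\tilde N$. Taking the inner product of \eqref{Fexp} with $\xi_0+\dots+\xi_n$ gives
\[
\by_n=\bS_n-\sum_{i\ge0}\bg_i(\bS_{n+i}-\bS_{i-1}).
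\]
Equivalently,
\[
\bZ_n=n^{-\bR}\bS_nn^D-\int_0^\infty\gamma_n(x)\sigma_n(x)\,dx,\qquad
\sigma_n(x):=n^{-\bR}\big(\bS_{n+\lfloor nx\rfloor}-\bS_{\lfloor nx\rfloor-1}\big)n^D .
\]
By \eqref{S}, the first term tends to $\mathbf N$ and, for each $x>0$,
\[
\sigma_n(x)\longrightarrow(1+x)^{\bR}\mathbf N(1+x)^{-D}-x^{\bR}\mathbf Nx^{-D}.
\]
For $x\le2$, the $k$-th column of $\sigma_n(x)$ is bounded by $C(1+x^{-d_k})$, by \eqref{S}. For $x>2$, it is bounded by $Cx^{-1-d_k}$, by \eqref{ar}. These bounds are square integrable because $|d_k|<1/2$. So $\sigma_n$ converges in $L^2$. Since $\gamma_n$ does too, $\bZ_n$ converges to a matrix $\bZ$.

\medskip
\noindent\emph{Step 4. A linear relation between $\mathcal L$ and $D$.} The first residual in \eqref{lev} is a time shift of $F_{n+1}$. Summing the coefficients in \eqref{lev} therefore gives
\[
a_{n+1}=a_n-\Delta_n\tilde v_{n-1}^{-1}\tilde a_n,\qquad \tilde a_{n+1}=\tilde a_n-\Delta_n^*v_{n-1}^{-1}a_n .
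\]
By Step 2, this can be written as
\[
\bZ_{n+1}=\Big(1+\frac1n\Big)^{-\bR}\Big(I-\frac{\mathcal L-\bR+o(1)}{n}\Big)\bZ_n\Big(1+\frac1n\Big)^{D}.
\]
Hence $n(\bZ_{n+1}-\bZ_n)\to\bZ D-\mathcal L\bZ$. Since $\bZ_n$ converges and the harmonic series diverges, this limit is zero:
\begin{equation}\label{inter}
\mathcal L\bZ=\bZ D .
\end{equation}

\medskip
\noindent\emph{Step 5. The limit has full rank.} Let $Y$ and $\tilde Y$ be the upper and lower blocks of $\bZ$. Let $\mathbf 1$ be the $nq\times q$ matrix made of $n$ identity blocks. Orthogonalizing $X_1,\dots,X_n$ forwards and backwards gives
\begin{equation}\label{cd}
\mathbf 1^*T_n^{-1}\mathbf 1=\sum_{k=1}^na_k^*v_{k-1}^{-1}a_k=\sum_{k=1}^n\tilde a_k^*\tilde v_{k-1}^{-1}\tilde a_k .
\end{equation}
This holds for every $n$, so the two sums agree term by term. Their $k$-th terms are $k^{-D}(Y^*Y+o(1))k^{-D}$ and $k^{-D}(\tilde Y^*\tilde Y+o(1))k^{-D}$. Therefore
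\begin{equation}\label{iso}
Y^*Y=\tilde Y^*\tilde Y .
\end{equation}

Suppose that $Y$ is singular. Then $\ker\bZ\ne\{0\}$ by \eqref{iso}, and this kernel is invariant under $D$ by \eqref{inter}. It therefore contains a unit vector $x$ with $Dx=dx$, for some $d\in\{d_1,\dots,d_q\}$. Put $w=\mathbf 1x$. By \eqref{cd}, $w^*T_n^{-1}w=o(n^{1-2d})$. On the other hand, $x^*fx\le Cs^{-2d}$, so
\[
w^*T_nw\le C\int_0^{2\pi}\frac{\sin^2(n\la/2)}{\sin^2(\la/2)}\,s^{-2d}\,d\la=O(n^{1+2d}).
\]
The Cauchy--Schwarz inequality now gives $n^2=(w^*w)^2\le(w^*T_n^{-1}w)(w^*T_nw)=o(n^2)$, a contradiction. Thus $Y$ is invertible, and $Q:=\tilde YY^{-1}$ is unitary by \eqref{iso}.

\medskip
\noindent\emph{Step 6. The spectrum.} Put $\mathcal D:=YDY^{-1}$. The two block rows of \eqref{inter} read $R+\A Q=\mathcal D$ and $\A^*+\tilde RQ=Q\mathcal D$. They give \eqref{struct}.

Let $J=\diag\{I,-I\}$. Then $J\mathcal L=-\mathcal L^*J$, so \eqref{inter} implies $(\bZ^*J)\mathcal L=-D(\bZ^*J)$. The matrix $\bZ^*J$ has rank $q$, and by \eqref{iso} its kernel is the range of $\bZ$. Hence $\mathcal L$ acts as $D$ on the range of $\bZ$, and as $-D$ on the quotient by that range. This gives the characteristic polynomial. Finally,
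\[
2\sum_kd_k^2=\tr\mathcal L^2=2\tr(\A\A^*)-\sum_kr_k^2-\sum_k\tilde r_k^2 ,
\]
so $\tr(\A\A^*)=\kappa$.\fim

\subsubsection*{Proof of Theorem \ref{det}}

By \eqref{vn} and $\tr V=\kappa$, we have $\log\det v_k=\log\det v+\kappa/k+O(k^{-1-\delta})$. Insert this in \eqref{prod} and sum over $k$.\fim

\subsubsection*{Proof of Corollary \ref{comm}}

(a) The inequality is clear, and equality means $R=\tilde R=0$. By \eqref{MR} and its reversed version, this is equivalent to
\[
G_+=\e^{\im\pi D}G_-\e^{-\im\pi D}\qquad\text{and}\qquad G_-=\e^{\im\pi D}G_+\e^{-\im\pi D}.
\]
These identities imply that $G_+$ commutes with $\e^{2\pi\im D}$. It then commutes with $D$, because $|d_k-d_l|<1$. Hence $G_+=G_-$. The converse is immediate.

(b) Let $R=0$, so that the first identity above holds. By the same argument, $\tilde R=0$ if and only if $G_+D=DG_+$. If $\tilde R=0$, then $n\alpha_n\to\A$. Conversely, suppose that $n\alpha_n$ converges. Then $\A\e^{-t\tilde R}$ is constant, so $\A\tilde R=0$. By \eqref{struct}, $\mathcal D(\mathcal D-\mathcal D^*)=\A\tilde RQ=0$. Taking traces gives $\sum_kd_k^2=\tr(\mathcal D\mathcal D^*)=\kappa$, and hence $\tilde R=0$.\fim

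\subsubsection*{Proof of Theorem \ref{baxter}}

Let $1\le j\le n-1$. Take the inner product of the upper half of \eqref{Fexp} with $\xi_{n-j}$. By \eqref{dual}, \eqref{gb} and \eqref{ar},
\[
\big\|(\Phi_{n-1,j}-\Phi_j)_{\cdot k}\big\|\le\frac Cn\sum_{i\ge0}\Big(\big\|(\Pi_{i+j})_{\cdot k}\big\|+\big\|(\tilde\Pi_{n-j+i})_{\cdot k}\big\|\Big)\le\frac{C'}n\big(j^{-d_k}+(n-j)^{-d_k}\big).
\]
The sum over $j$ is $O(n^{-d_k})$.

The $k$-th column of the sum in \eqref{ar} has squared norm $\sum_r\|(E_rM^{-1})_{\cdot k}\|^2/|\Gamma(\im r-d_k)|^2$. This is positive and independent of $j$. Hence $\|(\Phi_j)_{\cdot k}\|\asymp j^{-1-d_k}$ for large $j$, and the theorem follows.\fim

\subsubsection*{Proof of Theorem \ref{several}}

Put $z_l=\e^{\im\omega_l}$. Decrease $\eta$ so that $\eta<1-|d-d'|$ for any two diagonal entries $d,d'$ of the same $D_l$, and fix $\delta\in(0,\eta)$. In \textbf{S3} we may replace $|x|$ by $s(x)$ without changing $G_l(0^\pm)$. Call a function \emph{regular at $z_l$} if it is continuous near $z_l$ and its $j$-th derivative is $O(|z-z_l|^{\eta-j})$, $j=1,2,3$. A function that is regular at every $z_l$ and of class $C^3$ elsewhere has Fourier coefficients $O(|k|^{-1-\eta})$, by Lemma \ref{four}(a) and a partition of unity. We also write $M_l$, $U^\circ_l$, $b_l$ and $\bb_l$ for the objects attached to $f_l$ in the preceding proofs.

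\medskip
\noindent\emph{Step 1. Factorization.} Let $\psi_l(z):=(1-z/z_l)^{-D_l}M_l(1-z/z_l)^{R_l}$. Define
\[
\Theta_0:=I,\qquad \Theta_l(z):=\Theta_{l-1}(z)\,\Theta_{l-1}(z_l)^{-1}P_l\,\psi_l(z),\qquad \Theta:=\Theta_p .
\]
The singular points are distinct, so $\Theta^{\pm1}\in H^2$. Near $z_l$, we have $\Theta=P_l(I+C_l)\psi_lJ_l$, where $C_l$ and $J_l$ are smooth, $C_l(z_l)=0$, and $J_l$ is invertible. Thus
\[
\Theta=P_l\psi_lL_l,\qquad L_l:=(I+\psi_l^{-1}C_l\psi_l)J_l .
\]
By the choice of $\eta$, the function $\psi_l^{-1}C_l\psi_l$ is regular at $z_l$ and vanishes there. So $L_l$ and $L_l^{-1}$ are regular at $z_l$.

Let $K:=\Theta^{-1}W(\Theta^{-1})^*$. The calculation in the proof of Theorem \ref{wold} shows that $L_lKL_l^*$ is regular at $z_l$, with value $I$ there. Hence $K$ is positive definite, and $K$ and $K^{-1}$ have Fourier coefficients $O(|k|^{-1-\eta})$. By (F1), (F2) and \eqref{boot}, $\Psi=\Theta c$, where $cc^*=K$ and $c^{\pm1}$ have coefficients $O(k^{-1-\eta})$. The matrices $\Omega_l:=L_l(z_l)c(z_l)$ are unitary.

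The same construction, with $z_l/z$ in place of $z/z_l$ and with $\tilde M_l,\tilde R_l$, gives $\tilde\Psi(\bar z)=\check\Theta\check c$. Denote its local factors by $\check L_l$, and put $\tilde\Omega_l:=\check L_l(z_l)\check c(z_l)$. Near $z_l$, we have $\Theta^{-1}\check\Theta=L_l^{-1}U_l^\circ(z/z_l)\check L_l$, with $U_l^\circ$ as in \eqref{U0}. Therefore
\[
\Theta^{-1}\check\Theta-\sum_lL_l(z_l)^{-1}\,U_l^\circ(z/z_l)\,\check L_l(z_l)
\]
is regular at every $z_l$ and smooth elsewhere. Now $U=c^{-1}\Theta^{-1}\check\Theta\check c$, and the bound $O(|k|^{-1-\eta})$ on Fourier coefficients is preserved by products. Applying Lemma \ref{four}(c) to each term of the sum, after rotating $z_l$ to $1$, gives
\begin{equation}\label{Um}
U_k=\sum_lU_k^l+O(k^{-1-\delta}),\qquad U_k^l:=z_l^{-k}\,\Omega_l^*\,b_l(k)\,\tilde\Omega_l .
\end{equation}

\medskip
\noindent\emph{Step 2. The singularities decouple.} Form $\bH^l$ from $U^l_k$ as $\bH$ was formed from $U_k$. Let $\bh^l$ and $\bh$ be their block rows of index zero. Then $\bH^l$ is obtained from $(\bb_l(n+i+j))_{i,j}$ by conjugation with the block diagonal unitary matrix whose $i$-th block is $\diag\{z_l^{-n-i}\Omega_l^*,\,z_l^{i}\tilde\Omega_l^*\}$. So Step 2 of the proof of Theorem \ref{pacf} applies. For large $n$, all $\|\bH^l\|$ are at most some $\theta<1$, and the solution of $\bg^l(I+\bH^l)=\bh^l$ has $\ell^2$ norm $O(n^{-1/2})$. Moreover, by Theorem \ref{pacf} for $f_l$ and its time reversal, up to errors $O(n^{-1-\delta})$,
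\begin{equation}\label{gl}
-\bg_0^l\ \text{ has trace }\ \frac{2\kappa_l}n\ \text{ and upper right block }\ \frac{z_l^{-n}}n\,\Omega_l^*\,n^{R_l}\A_l\,n^{-\tilde R_l}\,\tilde\Omega_l .
\end{equation}

Let $l\ne l'$. Each nonzero block of $(\bH^l\bH^{l'})_{ij}$ has the form $\sum_{k\geq0}(z_{l'}/z_l)^{\pm k}w_k$. The sequence $w_k$ tends to zero and has total variation $O\big((n+i)^{-1}(n+j)^{-1}\big)$, because $b_l(x)=O(x^{-1})$ and $b_l'(x)=O(x^{-2})$. Summation by parts gives
\[
(\bH^l\bH^{l'})_{ij}=O\Big(\frac1{(n+i)(n+j)}\Big).
\]
It follows that $\|\bH^l\bH^{l'}\|=O(1/n)$. Since $\bg^l=\bh^l-\bg^l\bH^l$, it also follows that
\begin{equation}\label{cross}
(\bg^l\bH^{l'})_j=O\Big(\frac1{n(n+j)}\Big).
\end{equation}
By \eqref{Um}, $\bH-\sum_l\bH^l$ has norm $O(n^{-\delta})$. Its row and column of index zero have $\ell^2$ norm $O(n^{-1/2-\delta})$, and its $(0,0)$ block is $O(n^{-1-\delta})$.

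Choose an integer $m$ with $p\theta^m<1$. Since $\bH$ is self-adjoint,
\[
\|\bH\|^m=\|\bH^m\|\le\sum_l\|\bH^l\|^m+o(1)\le p\theta^m+o(1).
\]
So $\|\bH\|$ stays below a constant less than one for large $n$, and \eqref{geq} and \eqref{gram} hold for such $n$.

Put $\bar\bg:=\sum_l\bg^l$ and $\mathbf w:=\bar\bg(I+\bH)-\bh$. By \eqref{cross} and the bounds that follow it, $\|\mathbf w\|_{\ell^2}=O(n^{-1/2-\delta})$ and $\mathbf w_0=O(n^{-1-\delta})$. By \eqref{geq}, $(\bar\bg-\bg)(I+\bH)=\mathbf w$, so $\|\bar\bg-\bg\|_{\ell^2}=O(n^{-1/2-\delta})$. The column of $\bH$ of index zero has norm $O(n^{-1/2})$. Reading the same equation at index zero therefore gives
\[
\bg_0=\sum_l\bg_0^l+O(n^{-1-\delta}).
\]

In particular, $\bg_0=O(1/n)$. Together with \eqref{gram} and \eqref{gl}, this proves the formula for $\alpha_n$. It also gives
\[
\log\frac{\det v_{n-1}}{\det v}+\log\frac{\det\tilde v_{n-1}}{\det\tilde v}=-\tr\bg_0+O(n^{-2})=\frac2n\sum_l\kappa_l+O(n^{-1-\delta}).
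\]
By \eqref{prod}, the two terms on the left are equal. Summing over $n$ proves the formula for $\log\det T_n$.\fim

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Basor, E. (1978). Asymptotic formulas for Toeplitz determinants. \emph{Trans. Amer. Math. Soc.} 239, 33--65.
\item Basor, E., Ehrhardt, T. and Virtanen, J.A. (2025). Asymptotics of block Toeplitz determinants with piecewise continuous symbols. \emph{Comm. Pure Appl. Math.} 78, 120--160.
\item Baxter, G. (1962). An asymptotic result for the finite predictor. \emph{Math. Scand.} 10, 137--144.
\item Bingham, N.H., Inoue, A. and Kasahara, Y. (2012). An explicit representation of Verblunsky coefficients. \emph{Statist. Probab. Lett.} 82, 403--410.
\item Chigansky, P. and Kleptsyna, M. (2025). Asymptotic analysis of the finite predictor for fractional Gaussian noise. arXiv:2504.01562.
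\item Clancey, K. and Gohberg, I. (1981). \emph{Factorization of Matrix Functions and Singular Integral Operators}. Birkh\"auser.
\item Deift, P., Its, A. and Krasovsky, I. (2011). Asymptotics of Toeplitz, Hankel, and Toeplitz+Hankel determinants with Fisher--Hartwig singularities. \emph{Ann. of Math.} 174, 1243--1299.
\item Fisher, M.E. and Hartwig, R.E. (1968). Toeplitz determinants: some applications, theorems, and conjectures. \emph{Adv. Chem. Phys.} 15, 333--353.
\item Gohberg, I.C. and Krein, M.G. (1958). Systems of integral equations on a half line with kernels depending on the difference of arguments. \emph{Uspekhi Mat. Nauk} 13(2), 3--72.
\item Helson, H. and Szeg\H{o}, G. (1960). A problem in prediction theory. \emph{Ann. Mat. Pura Appl.} 51, 107--138.
\item Hosking, J.R.M. (1981). Fractional differencing. \emph{Biometrika} 68, 165--176.
\item Inoue, A. (2002). Asymptotic behavior for partial autocorrelation functions of fractional ARIMA processes. \emph{Ann. Appl. Probab.} 12, 1471--1491.
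\item Inoue, A. (2008). AR and MA representation of partial autocorrelation functions, with applications. \emph{Probab. Theory Related Fields} 140, 523--551.
\item Inoue, A. and Kasahara, Y. (2006). Explicit representation of finite predictor coefficients and its applications. \emph{Ann. Statist.} 34, 973--993.
\item Inoue, A., Kasahara, Y. and Pourahmadi, M. (2016). The intersection of past and future for multivariate stationary processes. \emph{Proc. Amer. Math. Soc.} 144, 1779--1786.
\item Inoue, A., Kasahara, Y. and Pourahmadi, M. (2018). Baxter's inequality for finite predictor coefficients of multivariate long-memory stationary processes. \emph{Bernoulli} 24, 1202--1232.
\item Kechagias, S. and Pipiras, V. (2015). Definitions and representations of multivariate long-range dependent time series. \emph{J. Time Series Anal.} 36, 1--25.
\item Lobato, I.N. (1999). A semiparametric two-step estimator in a multivariate long memory model. \emph{J. Econometrics} 90, 129--153.
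\item Pumi, G. and Lopes, S.R.C. (2013). A semiparametric estimator for long-range dependent multivariate processes. arXiv:1305.5232.
\item Robinson, P.M. (1995). Gaussian semiparametric estimation of long range dependence. \emph{Ann. Statist.} 23, 1630--1661.
\item Robinson, P.M. (2008). Multiple local Whittle estimation in stationary systems. \emph{Ann. Statist.} 36, 2508--2530.
\item Rozanov, Yu.A. (1967). \emph{Stationary Random Processes}. Holden-Day.
\item Shimotsu, K. (2007). Gaussian semiparametric estimation of multivariate fractionally integrated processes. \emph{J. Econometrics} 137, 277--310.
\item Whittle, P. (1963). On the fitting of multivariate autoregressions, and the approximate canonical factorization of a spectral density matrix. \emph{Biometrika} 50, 129--134.
\item Widom, H. (1973). Toeplitz determinants with singular generating functions. \emph{Amer. J. Math.} 95, 333--383.
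\item Widom, H. (1974). Asymptotic behavior of block Toeplitz matrices and determinants. \emph{Adv. Math.} 13, 284--322.
\end{list}

\end{document}
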